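# Preference Control with Many Objectives: Polynomial Pareto Coverage at Fixed Discount, Action Count and Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard bounds on the number of policies needed to approximate a Pareto front are exponential in the number $m$ of objectives. We show that this number is polynomial in $m$ for finite Markov decision processes with a fixed number $A$ of actions, a fixed discount $\gamma$, and a fixed additive error $\epsilon$ on normalized values. The bound does not depend on the number of states. For small $\epsilon$ we determine the worst case, for every $m$, up to a constant in the exponent. As $\epsilon\to0$ and then $\gamma\to1$, the degree of the polynomial is asymptotic to
$$\frac{\pi}{8}\cdot\frac{\ln A}{(1-\gamma)\epsilon^2}.$$
For rewards in $[1,2]$, uniformly random preference rays attain this degree up to a constant factor, provided the entropy-regularized Tchebycheff problem is solved accurately for each ray. An agent that is accurate on all but a suitable inverse-polynomial fraction of rays can be calibrated to any preference with a number of exact evaluations independent of $m$. In contrast, linear scalarization and cosine similarity can require exponentially many uniform preferences.

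## 1 Introduction

Multi-objective reinforcement learning (MORL) seeks agents that can serve any trade-off among several rewards. The preference control scheme of Anonymous (n.d.) trains one policy on uniformly sampled preferences and asks its value to follow the preference ray. A calibration step then corrects the input. That work reports that the scheme handles up to six objectives better than linear scalarization (LS). Its analysis concerns stationarity for one fixed preference, so two of its motivating questions remain without a theory. Does preference control scale with the number of objectives? Does training on random preferences give control over all the others?

General results suggest negative answers. Approximate Pareto sets have size exponential in $m$ (Papadimitriou and Yannakakis, 2000), and random scalarizations approach a general front at a rate whose exponent is about $1/m$ (Zhang, 2024).

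We show that both answers are positive when $A$, $\gamma$ and the additive error $\epsilon$ are fixed. The reason is that an agent transmits at most
$$D=\frac{\ln A}{1-\gamma}$$
nats to its environment over the effective horizon, however many objectives there are.

1. **Coverage.** For small $\epsilon$, the worst-case number of policies grows as $m^{\Theta(D/\epsilon^2)}$. We give bounds for every $m$ that match up to a constant in the exponent, and find the limiting constant $\pi/8$ (Theorems 4.1–4.3).
2. **A dichotomy.** An arbitrary class of finite environments has polynomial coverage at every error exactly when its smoothed coverability is bounded at every error. Otherwise coverage is exponential at some error (Theorem 4.4).
3. **Controllability.** With rewards in $[1,2]$, accuracy on nearly all uniformly random rays gives control over every preference (Theorems 4.5 and 4.6). Uniform sampling can be exponentially worse for LS and cosine similarity (Theorem 4.7).

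The degree $D/\epsilon^2$ is large, so these are results about growth rates. They assume accurate solutions of the single-preference problems and make no claim about the convergence of a training algorithm. Appendix A credits the techniques that the proofs adapt.

## 2 Preliminaries

**Multi-objective reinforcement learning.** A multi-objective Markov decision process (MOMDP) has a finite state space, $A\ge2$ actions, a transition kernel, an initial distribution, a discount $\gamma\in[0,1)$, and rewards $r(s,a)\in[1,2]^m$, where $m\ge2$. Policies may be randomized and history-dependent. The normalized value is
$$v^\pi=\sum_{t\ge1}\omega_t\,\mathbb E_\pi\, r(s_t,a_t),\qquad \omega_t=(1-\gamma)\gamma^{t-1}.$$
Equivalently, $v^\pi=\sum_{s,a}d^\pi(s,a)r(s,a)$, where $d^\pi$ is the normalized occupancy measure. A *mixture* draws one policy at the start of the episode, and has the same trajectory law as some history-dependent policy. Vector inequalities are coordinatewise, and $0<\epsilon\le1$ throughout.

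**Pareto coverage.** A value $v$ *$\epsilon$-dominates* $u$ if $v\ge u-\epsilon\mathbf 1$. An *$\epsilon$-Pareto set* is a set of policies such that every attainable value is $\epsilon$-dominated by the value of a member. Let $N(m,A,\gamma,\epsilon)$ be the worst case, over MOMDPs with these parameters, of the size of a smallest $\epsilon$-Pareto set.

**Preference control.** A preference is a positive vector $p$ with $\sum_i p_i=1$. Progress along its ray is measured by the Tchebycheff utility
$$T_p(v)=\|p\|_\infty\min_i\frac{v_i}{p_i}\in[1,2].$$
If the ray meets the Pareto front, the intersection is the unique attainable maximizer of $T_p$. An *agent* is a measurable family $(\pi_p)$ of policies indexed by preferences.

Translating the rewards does not affect coverage. It does affect rays, and the range $[1,2]$ keeps their origin a fixed distance below all values.

## 3 Learning and Calibrating a Preference-Conditioned Agent

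### 3.1 Training objectives

We use the usual discounted entropy penalty
$$R(\pi)=\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}\big(\ln A-\mathcal H_t\big)\in[0,D],$$
where $\mathcal H_t$ is the entropy of the action distribution at time $t$. Set
$$\tau=\frac{\epsilon}{4D},\qquad \delta=2^{-12}\tau\epsilon^2 .$$

**Definition 3.1.** A policy is *accurate for $p$* if it maximizes $T_p(v^\pi)-\tau R(\pi)$ up to an additive error $\delta$.

### 3.2 Calibration procedure

The agent may fail at the requested preference $p^*$. The procedure below therefore uses random inputs whose density is at most a polynomial multiple of the uniform density. Each input gives priority to a small set $S$ of objectives. The most neglected objective is then added to $S$.

Put $K=\lceil 2+4096D/\epsilon^2\rceil$, $\eta=\delta/4$ and $L=\ln(2m)$. For the request $p^*$, define
$$q=\frac{p^*}{\|p^*\|_\infty},\qquad I=\{i:q_i\ge\tfrac12\},\qquad f_S(v)=\min_{i\in S}\frac{v_i}{q_i}.$$
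On $[1,2]^m$ we have $f_I=T_{p^*}$.

**Algorithm 1 (Calibration).** Start with $S=\{i_0\}$, where $q_{i_0}=1$. Repeat at most $K$ times:

1. Draw independent standard exponential variables $E_i$, conditioned on
$$E_i\in[2Lq_i,\;2Lq_i(1+\eta)]\ \ (i\in S),\qquad E_i\le L\ \ (i\notin S).\tag{1}$$
2. Set $p=E/\sum_iE_i$ and evaluate $v=v^{\pi_p}$.
3. If $f_S(v)-f_I(v)\le\epsilon/2$, return $p$. Otherwise add to $S$ an index $i\in I$ that minimizes $v_i/q_i$.

## 4 Theoretical Analysis

All proofs are in Appendix B.

### 4.1 Coverage analysis

One grid of weights works for every environment.

**Theorem 4.1.** *Let $k=\lfloor D/(2\epsilon^2)\rfloor$. For each $z\in\mathbb Z_{\ge0}^m$ with $\|z\|_1\le k$, choose a maximizer of $4\epsilon\langle z,v^\pi\rangle-R(\pi)$. These $\binom{m+k}{k}\le(m+1)^k$ policies form an $\epsilon$-Pareto set.*

Each member solves an ordinary maximum-entropy RL problem. The next theorem describes the whole transition from exponential to polynomial growth.

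**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all $m,A\ge2$, $\gamma\in[0,1)$ and $\epsilon\le2^{-13}$,*
$$\binom{m+k}{m}^{c}\le N(m,A,\gamma,\epsilon)\le\binom{m+k}{m},\qquad k=\Big\lceil\frac{\min(m,D)}{\epsilon^2}\Big\rceil .$$

Thus $\ln N$ has the following order.

| Number of objectives | Order of $\ln N$ |
|---|---|
| $m\le D$ | $m\ln(1/\epsilon)$ |
| $D\le m\le D/\epsilon^2$ | $m\ln\big(1+D/(m\epsilon^2)\big)$ |
| $m\ge D/\epsilon^2$ | $(D/\epsilon^2)\ln\big(1+m\epsilon^2/D\big)$ |

Let $\kappa^-$ and $\kappa^+$ be the lower and upper limits of $\ln N/\ln m$ as $m\to\infty$. Put $\Lambda=\sum_t\omega_t\sqrt t$.

**Theorem 4.3.** *For all parameters, $\kappa^+\le\Lambda^2\ln A/(2\epsilon^2)$. For each $A\ge2$,*
$$\lim_{\gamma\to1}\liminf_{\epsilon\to0}\,(1-\gamma)\epsilon^2\kappa^-=\lim_{\gamma\to1}\limsup_{\epsilon\to0}\,(1-\gamma)\epsilon^2\kappa^+=\frac\pi8\ln A.$$

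To treat classes with unbounded actions or horizons, call an MOMDP without its rewards an *environment*.

**Definition 4.1.** The *smoothed coverability* of an environment is
$$\mathrm{Cov}_\epsilon=\min\big\{\|\nu\|_1:\ \nu\ge0,\ \|\nu\|_1\ge1,\ \|(d^\pi-\nu)_+\|_1\le\epsilon\text{ for all }\pi\big\}.$$

**Theorem 4.4.** *In every environment:*

*(a) any $m$ rewards admit a $4\epsilon$-Pareto set of size at most $(2m+1)^{\ln(\mathrm{Cov}_\epsilon)/(2\epsilon^2)}$;*

*(b) if $\mathrm{Cov}_\epsilon>4^{n+1}/\epsilon$ for an integer $n\ge1$, there are $4n$ rewards for which every $(\epsilon/8)$-Pareto set has at least $2^n$ members.*

Hence any class of environments falls into one of two cases. If $\mathrm{Cov}_\epsilon$ is bounded over the class for every $\epsilon$, coverage is polynomial in $m$ at every error. Otherwise, at some fixed error, the worst case is at least $2^{\lfloor m/4\rfloor}$ for every $m$.

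**Remark 4.1.** Polynomial coverage also holds for deterministic or otherwise restricted policies, whose front may be nonconvex. Apply Theorem 4.1 to the $2m$ rewards $r_i$ and $3-r_i$. This covers all values by $\ell_\infty$ balls of radius $\epsilon$. Choosing one permitted policy from each ball that contains one gives a $2\epsilon$-Pareto set for the restricted class.

### 4.2 Controllability analysis

For a sufficiently large absolute constant $C$, let
$$Q=\Big\lceil(2mD/\epsilon)^{CD/\epsilon^2}\Big\rceil .$$
Fractions of preferences refer to the uniform distribution on the simplex.

**Theorem 4.5.** *Suppose $\pi_p$ is accurate for $p$ except on a fraction at most $1/Q$ of preferences.*

*(a) For every preference $p^*$, with probability at least $0.99$, Algorithm 1 returns an input $p$ such that*
$$T_{p^*}(v^{\pi_p})\ge\max_\pi T_{p^*}(v^\pi)-\epsilon .$$
*It uses $O(D/\epsilon^2)$ exact evaluations of the agent.*

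*(b) With probability at least $0.99$, the policies at $Q$ independent uniform preferences form a $2\epsilon$-Pareto set.*

If mixtures are allowed, entropy regularization is unnecessary.

**Theorem 4.6.** *Suppose $\pi_p$ maximizes $T_p(v^\pi)$ up to error $\epsilon$, except on a fraction at most $1/Q$ of preferences. Draw $Q$ independent uniform preferences. With probability at least $0.99$, every attainable value is $4\epsilon$-dominated by a mixture of the corresponding policies.*

These guarantees depend on how a preference is interpreted.

**Theorem 4.7.** *There is a constant $c>0$ such that, for every sufficiently large odd $m$, some MOMDP with one state and two actions has the following property. The value $v_1=2$ is attainable. Yet outside a fraction $e^{-cm}$ of preferences, every maximizer of*
$$\langle p,v^\pi\rangle-\tau'R(\pi)\qquad\text{or}\qquad\cos(p,v^\pi)-\tau'R(\pi),$$
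*for any $\tau'\ge0$, has $v_1^\pi\le5/3$.*

With either criterion, coverage at error below $1/3$ therefore needs $e^{\Omega(m)}$ uniform preferences, even with mixtures. LS does achieve polynomial coverage on the sparse weights of Theorem 4.1. Tchebycheff rays achieve it without any change to the training distribution.

**Remark 4.2.** For small $\epsilon$, the degree of $Q$ in $m$ is optimal up to a constant factor. This holds for the number of sampled policies, even with mixtures. It also holds for the failure fraction in Theorem 4.5(a), under any training distribution. Appendix B.3 proves both statements.

## 5 Hard Environments

### 5.1 Random fruit tree

Fix integers $\ell,B\ge1$ and put $M=A^\ell$. The first $B\ell$ steps form $B$ blocks of length $\ell$. Start from $Y^{(0)}=0$.

At the start of block $j$, the state displays $M$ candidates in $\{-1,1\}^m$. Given the past, all their coordinates are independent, and coordinate $i$ of each candidate has mean $\sqrt{1-1/j}\;Y_i^{(j-1)}$. The actions of the block select one candidate, which becomes $Y^{(j)}$. The reward at time $t$ is
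$$\tfrac32\mathbf 1+\tfrac12Y^{(j(t))},\qquad j(t)=\min\{B,\lfloor t/\ell\rfloor\}.$$
This is a finite MOMDP. Write $x^\pi=v^\pi-\frac32\mathbf 1$.

**Lemma 5.1.** *Every policy satisfies $\|x^\pi\|_2^2\le\frac12B\ln M$. If $B=1$ and $\ell=\lceil1/(2(1-\gamma))\rceil$, this bound is at most $D/2$, and every $x$ supported on $n$ coordinates with*
$$\|x\|_\infty\le\rho_n:=\tfrac1{32}\sqrt{\min(1,D/n)}$$
*is attainable.*

Any small set of objectives can be raised, but no policy raises many. One block suffices for Theorem 4.2. Theorem 4.3 uses many blocks, each refining the previous choice.

### 5.2 An outvoted objective

Let $m=2n+1$. There is one state, and the two actions have rewards
$$(1;\underbrace{2,\dots,2}_{n};\underbrace{2,\dots,2}_{n})\qquad\text{and}\qquad(2;\underbrace{2,\dots,2}_{n};\underbrace{1,\dots,1}_{n}).$$
The attainable values form a segment, all of which is Pareto optimal. This environment proves Theorem 4.7, so the failure there is not caused by nonconvexity.

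## 6 Conclusion

At fixed discount, action count and additive error, Pareto coverage is polynomial in the number of objectives. Uniformly random Tchebycheff rays attain the optimal degree up to a constant factor, while uniformly random linear weights can need exponentially many samples. The exact degree at a fixed discount, and the sharp constant when mixtures are allowed, remain open.

## A Related Works

### A.1 Pareto coverage and meta-policies

The approximation schemes of Chatterjee et al. (2006) and Etessami et al. (2008) are polynomial for a fixed number of objectives. Here that number grows, and the action count and discount are fixed instead. Lu et al. (2023) show that concave augmentation, such as entropy, improves the reach of LS. Theorem 4.1 bounds how many weights are then needed. Kubo et al. (2026) study coverage by one preference-conditioned policy. Wang (2026) counts the transition samples needed to serve all linear preferences, which is a different resource from the policies and preferences counted here.

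### A.2 Training schemes

Random Tchebycheff-type scalarizations are analyzed by Golovin and Zhang (2020) and Zhang (2024). Their bounds for general fronts are exponential in $m$. Lee et al. (2026) train against an adversarial preference distribution. Theorem 4.5 and Remark 4.2 show that, for worst-case coverage by rays in our setting, changing the distribution can improve the degree by at most a constant factor.

### A.3 Proof techniques

The potential argument for Theorem 4.1 adapts the mistake-bound covering argument of Zhang (2002). It also underlies Hardt and Rothblum (2010), and Dadush et al. (2022) count its updates as multisets. The counting in the lower bounds resembles Schütt (1984), and the block construction is inspired by successive refinement (Equitz and Cover, 1991).

Unsmoothed coverability is due to Xie et al. (2023). Theorem 4.4(b) uses a disjointification in the style of Kadec and Pełczyński (1962). Lemma B.2 is a greedy coreset argument (Bădoiu and Clarkson, 2003; Clarkson, 2010). Theorem 4.6 combines sparse strategies (Lipton and Young, 1994) with a strong-convexity bound (Kakade et al., 2008).

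To our knowledge, the matching bounds for MOMDPs, the sharp constant, the dichotomy for environments and the polynomial guarantees for uniform rays are new.

## B Theoretical Proofs

### B.1 A growth lemma

Policies form a compact set in the product topology. Both $v^\pi$ and $R(\pi)$ are uniformly convergent sums of continuous functions, so all maxima below are attained.

**Lemma B.1.** *Let $f$ be continuous and concave, let $\tau'>0$, and let $\pi^*$ maximize $J(\pi)=f(v^\pi)-\tau'R(\pi)$. Then every policy satisfies*
$$J(\pi^*)-J(\pi)\ge2\tau'\|v^\pi-v^{\pi^*}\|_\infty^2 .$$

*Proof.* Let $\mathrm{KL}_t(\pi\|\pi')$ be the divergence between the laws of $(s_1,a_1,\dots,s_t,a_t)$, and let $\pi_0$ be the uniform policy. By the chain rule,
$$R(\pi)=\sum_t\beta_t\,\mathrm{KL}_t(\pi\|\pi_0),\qquad\beta_t=\omega_t .$$
Omit terms with $\omega_t=0$. Since $\sum_t\omega_t^2/\beta_t=1$, Pinsker's inequality and Cauchy–Schwarz give
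$$\|v^\pi-v^{\pi'}\|_\infty\le\sum_t\omega_t\sqrt{\tfrac12\mathrm{KL}_t(\pi\|\pi')}\le\Big(\tfrac12\sum_t\beta_t\,\mathrm{KL}_t(\pi\|\pi')\Big)^{1/2}.\tag{2}$$
Let $\pi_\lambda$ mix $\pi$ and $\pi'$ with weights $\lambda$ and $1-\lambda$. Expanding the logarithms shows
$$\lambda R(\pi)+(1-\lambda)R(\pi')-R(\pi_\lambda)=\sum_t\beta_t\big[\lambda\,\mathrm{KL}_t(\pi\|\pi_\lambda)+(1-\lambda)\mathrm{KL}_t(\pi'\|\pi_\lambda)\big].$$
Applying (2) to both terms yields
$$R(\pi_\lambda)\le\lambda R(\pi)+(1-\lambda)R(\pi')-2\lambda(1-\lambda)\|v^\pi-v^{\pi'}\|_\infty^2.\tag{3}$$
Take $\pi'=\pi^*$ and use concavity of $f$ in $J(\pi_\lambda)\le J(\pi^*)$. Divide by $\lambda$ and let $\lambda\to0$. ∎

Define $h(y)=\max_\pi[\langle y,v^\pi\rangle-R(\pi)]$, and let $v(y)$ be the value of a maximizer. By Lemma B.1,
$$h(y+z)\le h(y)+\langle z,v(y)\rangle+\max_{\Delta\ge0}\big(\|z\|_1\Delta-2\Delta^2\big)=h(y)+\langle z,v(y)\rangle+\frac{\|z\|_1^2}{8}.\tag{4}$$

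### B.2 Proof for Theorem 4.1

Fix an attainable $u$ and put $\Phi(z)=h(4\epsilon z)-4\epsilon\langle z,u\rangle$. Then $\Phi(0)\le0$. Testing the maximum on a policy with value $u$ gives $\Phi(z)\ge-D$ for all $z$.

If $v_i(4\epsilon z)<u_i-\epsilon$ for some $i$, then (4) gives
$$\Phi(z+e_i)<\Phi(z)-4\epsilon^2+2\epsilon^2=\Phi(z)-2\epsilon^2 .$$
Starting from $z=0$, at most $\lfloor D/(2\epsilon^2)\rfloor$ such increments are possible. When none is possible, $v(4\epsilon z)\ge u-\epsilon\mathbf 1$. ∎

This proof uses only compactness, continuity, closure under mixtures, inequality (3), and $0\le R\le D$. We will apply it to two other penalties.

### B.3 Proof for Lemma 5.1, Theorem 4.2 and Remark 4.2

*Proof of Lemma 5.1.* Under $\pi_0$, each $Y^{(j)}$ with $j\ge1$ is uniform on $\{-1,1\}^m$. Under any other policy, its law has density at most $A^{j\ell}=M^j$ with respect to this one. With $\theta=\mathbb EY^{(j)}$, Jensen's inequality gives
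$$e^{\|\theta\|_2^2}\le\mathbb Ee^{\langle\theta,Y^{(j)}\rangle}\le M^je^{\|\theta\|_2^2/2}.$$
So $\|\theta\|_2^2\le2B\ln M$. Averaging over time proves the first claim.

For the stated $\ell$, we have $D/2\le\ln M\le D$ and $\gamma^{\ell-1}\ge1-(\ell-1)(1-\gamma)\ge\frac12$. Also $x^\pi=\frac12\gamma^{\ell-1}\mathbb EY^{(1)}$.

Fix a set $S$ of $n$ objectives and put $b=\min(n,\lfloor\log_2M\rfloor)\ge\min(n,D/4)$. Split $S$ into $b$ nonempty groups of size at most $2n/b$. For each candidate, record the sign of the sum over each group, breaking ties by fair coins. These signs are independent and uniform. Select the first candidate whose $b$ signs are all positive, or candidate 1 if there is none.

The probability of finding none is $\varphi\le(1-2^{-b})^{2^b}$. Each sign of the selected candidate therefore has mean
$$1-\varphi-\frac{\varphi}{2^b-1}\ge\frac12,$$
using $\varphi\le1/4$ for $b=1$ and $\varphi\le1/e$ otherwise.

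A sum of $g$ independent uniform signs has expected absolute value at least $\sqrt{g/2}$ (Szarek, 1976). Given all the recorded signs, a coordinate in a group of size $g$ thus has mean equal to its group sign times a constant that is at least $1/\sqrt{2g}$. Hence $\mathbb EY_i^{(1)}\ge\frac14\sqrt{b/n}$ for $i\in S$. This gives $x_i\ge\rho_n$ on $S$, while $x_i=0$ elsewhere.

The same rule can be applied after reversing any coordinates in $S$. Mixtures of the resulting policies attain the whole cube. ∎

*Proof of Theorem 4.2.* For $m\ge D$, the upper bound follows from Theorem 4.1. For $m<D$, take one policy from each occupied cell of an $\epsilon$-grid. This gives
$$N\le\lceil1/\epsilon\rceil^m\le(1+k/m)^m\le\binom{m+k}m .$$

For the lower bound, take the one-block tree with $n\le m/2$ objectives. Add their complements $3-r_i$, and pad with constant rewards. Now $\epsilon$-domination forces $\ell_\infty$ distance at most $\epsilon$. Comparing volumes gives
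$$N\ge(\rho_n/\epsilon)^n.\tag{5}$$

*Case $k\ge2^{22}m$.* Take $n=\lfloor m/2\rfloor\ge m/3$. Then $(\rho_n/\epsilon)^2\ge k/(2^{11}m)\ge\sqrt{k/m}$, so $\ln N\ge\frac m{12}\ln(k/m)$. This suffices, because $\ln\binom{m+k}m\le m\ln(e(1+k/m))$.

*Case $k<2^{22}m$.* Since $\epsilon\le2^{-13}$, we must have $m>D$. Thus $k=\lceil D/\epsilon^2\rceil>2^{25}$. Take $n=\lfloor2^{-24}k\rfloor$. Then $2^{-25}k\le n\le m/4$ and $\rho_n\ge4\epsilon$, so (5) gives $N\ge4^n$.

If $m\ge k$, also consider the one-block tree with $m$ objectives. For every $n$-set $S$, the vector $x=2\epsilon\mathbf 1_S$ is attainable. A policy that $\epsilon$-dominates it satisfies
$$S\subseteq X_\pi:=\{i:x_i^\pi\ge\epsilon\},$$
and $|X_\pi|\le k$ by Lemma 5.1. Therefore
$$N\ge\binom mn\Big/\binom kn\ge(m/k)^n .$$
In all, $\ln N\ge n\max\{\ln4,\ln(m/k)\}$. This suffices, because $\ln\binom{m+k}m\le k\ln(e(1+m/k))$. ∎

*Proof of Remark 4.2.* Use the last environment, with $m\to\infty$ and the other parameters fixed.

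A mixture that $\epsilon$-dominates $x=4\epsilon\mathbf 1_S$ has a member with $\sum_{i\in S}x_i^\pi\ge3\epsilon n$. The sum over $S\cap X_\pi$ is then at least $2\epsilon n$. By Cauchy–Schwarz,
$$|S\cap X_\pi|\ge j:=8\epsilon^2n^2/D=\Omega(D/\epsilon^2).$$
One policy satisfies this for only an $O(m^{-j})$ fraction of the sets $S$. So $\Omega(m^j)$ policies are needed even with mixtures.

Now fix an agent that is accurate everywhere, and any distribution of preferences. By averaging, some $n$-set $S$ has $\Pr_p[S\subseteq X_{\pi_p}]\le(k/m)^n$. Replace $\pi_p$ by $\pi_0$ on this event. No input of the new agent $\epsilon$-dominates $u=\frac32\mathbf 1+2\epsilon\mathbf 1_S$. But for $p^*\propto u$,
$$T_{p^*}(v)\ge T_{p^*}(u)-\epsilon\quad\Longrightarrow\quad v\ge u-\epsilon\mathbf 1.\tag{6}$$
So no calibration can serve $p^*$. ∎

### B.4 Proof for Theorem 4.3

*Upper bound.* In the proof of Lemma B.1, use the weights $\beta_t=\Lambda\omega_t/\sqrt t$. Again $\sum_t\omega_t^2/\beta_t=1$, so (3) holds for the new penalty. Since $\mathrm{KL}_t(\pi\|\pi_0)\le t\ln A$, this penalty is at most $\Lambda^2\ln A$. Appendix B.2 gives $\kappa^+\le\Lambda^2\ln A/(2\epsilon^2)$.

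If $t$ has law $\omega$, then $(1-\gamma)t$ has mean one and converges in law to a standard exponential variable as $\gamma\to1$. Hence, for each fixed $\ell$,
$$(1-\gamma)\Big(\sum_t\omega_t\sqrt{\lfloor t/\ell\rfloor}\Big)^2\longrightarrow\frac\pi{4\ell}.\tag{7}$$
The case $\ell=1$ bounds the upper limit by $\frac\pi8\ln A$.

*Lower bound.* Fix $\gamma$, $\ell$ and $B$, and use the random fruit tree. For an $n$-set $S$, consider the policy that always selects the first candidate with the largest sum over $S$. Put $Z_j=\sum_{i\in S}Y_i^{(j)}$, and let $g_M$ be the expected maximum of $M$ independent standard Gaussians.

Given the past, each candidate's sum in block $j$ equals $\sqrt{1-1/j}\,Z_{j-1}$ plus $n$ independent centered terms. Each term is bounded by 2 and has variance $1/j$. The central limit theorem holds uniformly in the past, by Berry–Esseen, and bounded second moments give convergence of the expected maximum. So, as $n\to\infty$,
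$$\mathbb EZ_j=\sqrt{1-1/j}\;\mathbb EZ_{j-1}+(g_M+o(1))\sqrt{n/j}.$$
Multiplying by $\sqrt j$ and summing gives $\mathbb EZ_j=(g_M+o(1))\sqrt{jn}$ for $j\le B$. By symmetry, every $i\in S$ has the same gain
$$x_i=\frac{\Gamma+o(1)}{\sqrt n},\qquad\Gamma=\frac{g_M}2\sum_t\omega_t\sqrt{j(t)},$$
which does not depend on $m$.

Fix $\zeta\in(0,1)$ and take $n=\lfloor(1-\zeta)\Gamma^2/\epsilon^2\rfloor$. For all small $\epsilon$, the gain equals $\epsilon+\xi$ with $\xi>0$. A policy that $\epsilon$-dominates this value has $x_i\ge\xi$ throughout $S$. By Lemma 5.1, a policy has at most $B\ln M/(2\xi^2)$ such coordinates, a number independent of $m$. Thus $N=\Omega(m^n)$ and $\kappa^-\ge n$.

Letting $\epsilon\to0$, then $\zeta\to0$ and $B\to\infty$, we obtain
$$\liminf_{\epsilon\to0}\epsilon^2\kappa^-\ge\frac{g_M^2}4\Big(\sum_t\omega_t\sqrt{\lfloor t/\ell\rfloor}\Big)^2 .$$
By (7), the right side times $1-\gamma$ tends to $\pi g_M^2/(16\ell)$. Finally, $g_M^2\sim2\ln M=2\ell\ln A$ as $\ell\to\infty$, which gives $\frac\pi8\ln A$. ∎

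### B.5 Proof for Theorem 4.4

(a) Let $\nu$ attain $\mathrm{Cov}_\epsilon$. Each $d^\pi$ is within total variation $\epsilon$ of a probability vector $d\le\nu$. To obtain $d$, start from $\min(d^\pi,\nu)$ and place the missing mass under $\nu$.

The probability vectors $d\le\nu$ form a compact convex set. On it, the penalty $\mathrm{KL}(d\,\|\,\nu/\|\nu\|_1)$ lies in $[0,\ln\mathrm{Cov}_\epsilon]$. It satisfies (3), by the same identity and Pinsker's inequality.

Apply Appendix B.2 to this set, with the $2m$ rewards $r_i$ and $3-r_i$. Its values are covered by the stated number of $\ell_\infty$ balls of radius $\epsilon$. The concentric balls of radius $2\epsilon$ cover all policy values. Choose one policy from each occupied ball.

(b) Put $M=2^n$ and $\lambda=4M/\epsilon$. Choose occupancy measures $d_1,\dots,d_M$ in order, starting from any $d_1$. For $j\ge2$, the vector $\nu_j=\lambda\sum_{i<j}d_i$ has mass in $[1,\mathrm{Cov}_\epsilon)$. So some occupancy measure $d_j$ has $\|(d_j-\nu_j)_+\|_1>\epsilon$. The set $X_j=\{d_j>\nu_j\}$ then satisfies
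$$d_j(X_j)>\epsilon,\qquad d_i(X_j)\le1/\lambda\quad(i<j).$$
The sets $X_j'=X_j\setminus\bigcup_{l>j}X_l$ are disjoint. For $i<j$,
$$d_j(X_j')-d_i(X_j')\ge\epsilon-M/\lambda=3\epsilon/4 .$$

Give each $X'_j$ reward 1 or 2 by an independent fair coin, and give reward $3/2$ elsewhere. Flipping coin $j$ changes the difference between the values of $d_j$ and $d_i$ by at least $3\epsilon/4$. So these values differ by at least $3\epsilon/8$ with probability at least $1/2$.

Since $\binom M2 2^{-2n}<1$, some choice of $2n$ such rewards separates every pair by $3\epsilon/8$. Add their complements. A policy can now $(\epsilon/8)$-dominate at most one of the $M$ values. ∎

### B.6 Proof for Theorem 4.5

Use the notation of Section 3.2. All sets below satisfy $i_0\in S\subseteq I$. Each $f_S$ is concave, is 2-Lipschitz in $\ell_\infty$, and maps $[1,2]^m$ into $[1,2]$. Let
$$F(S)=\max_\pi\,[f_S(v^\pi)-\tau R(\pi)].$$
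Let $v^S$ be the value of a maximizer, which is unique by Lemma B.1. Put $g(S)=f_S(v^S)-f_I(v^S)$ and $T^*=\max_\pi T_{p^*}(v^\pi)$. Then
$$f_S(v^S)\ge F(S)\ge T^*-\tau D=T^*-\epsilon/4.\tag{8}$$

The first lemma shows that few objectives suffice to specify the request.

**Lemma B.2.** *Starting from $\{i_0\}$, repeatedly add to $S$ an index $i\in I$. Suppose that at each step*
$$g(S)\ge\epsilon/4\qquad\text{and}\qquad f_S(v^S)-v_i^S/q_i\ge g(S)/2 .$$
*Then there are at most $K-1$ steps.*

*Proof.* Write $S'=S\cup\{i\}$, $g=g(S)$ and $\Delta=\|v^{S'}-v^S\|_\infty$. Lemma B.1 and the Lipschitz bounds give
$$F(S)-F(S')\ge f_S(v^{S'})-f_{S'}(v^{S'})+2\tau\Delta^2\ge(g/2-4\Delta)_++2\tau\Delta^2 .$$
If $\Delta\ge g/16$, the last term is at least $ag^2$, where $a=\tau/128$. Otherwise the first term is at least $g/4\ge ag^2$.

Let $e_j=F(S)-F(I)\ge0$ after $j$ steps. Testing $F(I)$ on the maximizer for $S$ shows $e_j\le g(S)$. Hence
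$$e_{j+1}\le e_j-a\max(e_j,\epsilon/4)^2 .$$
While these numbers are positive, $1/e_{j+1}\ge1/e_j+a$. So $e_j\le\epsilon/4$ after $\lceil4/(a\epsilon)\rceil$ steps. Each further step removes at least $a\epsilon^2/16$, so at most $4/(a\epsilon)$ steps follow. The total is at most $1+4096D/\epsilon^2\le K-1$. ∎

The second lemma shows that a uniform ray specifies any such small set with inverse-polynomial probability. Recall that normalizing independent standard exponential variables gives a uniform preference.

**Lemma B.3.** *If $|S|\le K$, event (1) has probability at least $\alpha:=\frac12\big(\eta/(2m)^3\big)^K$. On this event, $|T_p-f_S|\le2\eta$ throughout $[1,2]^m$.*

*Proof.* Each $E_i$ exceeds $L$ with probability $1/(2m)$. So the conditions outside $S$ hold with probability at least $1/2$. Each interval for $i\in S$ has length at least $\eta$, and the density on it is at least $e^{-3L}=(2m)^{-3}$. Independence gives the probability bound.

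On the event, $\|E\|_\infty$ lies in $[2L,2L(1+\eta)]$ and is attained in $S$. Consider the ratios $\|E\|_\infty v_i/E_i$, whose minimum is $T_p(v)$. They are at least 2 outside $S$, and one of them in $S$ is at most 2. So the minimum may be taken over $S$. There each ratio is within a factor $1+\eta$ of $v_i/q_i$. Since $f_S\le2$, the claim follows. ∎

Suppose (1) holds and $\pi_p$ is accurate for $p$. Then $\pi_p$ attains $F(S)$ up to error $\delta+4\eta=2\delta$. By Lemma B.1,
$$\|v^{\pi_p}-v^S\|_\infty\le\sqrt{\delta/\tau}=\epsilon/64.\tag{9}$$
Also $1/\alpha\le(2mD/\epsilon)^{O(D/\epsilon^2)}$. We choose $C$ large enough that $\alpha Q\ge100K\ln(m+1)$.

*Part (a).* Given the past, each input of Algorithm 1 is inaccurate with probability at most $1/(\alpha Q)$. So all inputs are accurate with probability at least $0.99$. Assume that they are.

By (9), each observed quantity $f_S(v)-v_i/q_i$, for $i\in I$, is within $\epsilon/16$ of its value at $v^S$. If the algorithm continues, then $g(S)\ge7\epsilon/16$, and the added index satisfies
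$$f_S(v^S)-v_i^S/q_i\ge g(S)-\epsilon/8\ge g(S)/2 .$$
By Lemma B.2, the algorithm returns within $K$ evaluations. When it does, (8) and (9) give
$$T_{p^*}(v)\ge f_S(v)-\frac\epsilon2\ge T^*-\frac\epsilon4-\frac\epsilon{32}-\frac\epsilon2\ge T^*-\epsilon .$$

*Part (b).* Let $U$ be the set of values from Theorem 4.1, so $|U|\le(m+1)^K$. Fix $u\in U$ and take $p^*\propto u$. Apply Lemma B.2, always adding an index that minimizes $v_i^S/q_i$. This yields a set with $|S|\le K$ and $g(S)<\epsilon/4$.

If (1) holds for this set and $\pi_p$ is accurate, then (8) and (9) give $T_{p^*}(v^{\pi_p})\ge T^*-\epsilon$. By (6), $v^{\pi_p}$ then $\epsilon$-dominates $u$. Each uniform sample does so with probability at least $\alpha-1/Q\ge\alpha/2$. The probability of missing some $u\in U$ is at most $|U|e^{-\alpha Q/2}\le0.01$. ∎

### B.7 Proof for Theorem 4.6

Put $k=\lceil2D/\epsilon^2\rceil$ and fix $u\in U$. We first show that every probability vector $w$ has a probability vector $\hat w$, supported on at most $k$ objectives, such that
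$$\langle\hat w-w,\;v^\pi-u\rangle\le\epsilon\qquad\text{for all }\pi.\tag{10}$$
Draw $i_1,\dots,i_k$ independently from $w$, and let $\hat w$ be their empirical distribution. The increments $\epsilon(e_{i_j}-w)$ are centered and have $\ell_1$ norm at most $2\epsilon$. Iterating (4) gives $\mathbb E\,h(k\epsilon(\hat w-w))\le k\epsilon^2/2$. Therefore
$$\mathbb E\max_\pi\langle\hat w-w,v^\pi\rangle\le\frac{D+k\epsilon^2/2}{k\epsilon}\le\epsilon .$$
Since $\mathbb E\langle\hat w-w,u\rangle=0$, some outcome satisfies (10).

Now take $p^*\propto u$, so that $I=[m]$. Let $S$ consist of $i_0$ and at most $k$ other objectives. If (1) holds and $\pi_p$ is $\epsilon$-optimal for $T_p$, Lemma B.3 gives
$$f_S(v^{\pi_p})\ge f_S(u)-\epsilon-4\eta\ge\|u\|_\infty-2\epsilon .$$
Hence $v_i^{\pi_p}\ge u_i-2\epsilon$ for all $i\in S$.

There are at most $(m+1)^{2K}$ pairs $(u,S)$. Each sample serves a given pair in this way with probability at least $\alpha/2$. So all pairs are served with probability at least $0.99$.

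On that event, take $S$ to contain the support of $\hat w$. By (10), for every $u\in U$ and every $w$, some sampled value satisfies $\langle w,v-u\rangle\ge-3\epsilon$. The minimax theorem gives a mixture that $3\epsilon$-dominates $u$. Every attainable value is $\epsilon$-dominated by some $u\in U$, which completes the proof. ∎

### B.8 Proof for Theorem 4.7

Use the environment of Section 5.2. Let $y\in[0,1]$ be the discounted frequency of the second action, and let $b$ be the total preference weight of the last $n$ objectives. Then
$$v_1=1+y,\qquad\langle p,v\rangle=2-p_1+y(p_1-b),\qquad\|v\|_2^2=(1+y)^2+4n+n(2-y)^2 .$$
As $p_1\to0$, $b\to\frac12$ and $n\to\infty$, the functions $\langle p,v\rangle$ and $\sqrt n\,\|p\|_2\cos(p,v)$ converge uniformly in $y$ to
$$2-\frac y2\qquad\text{and}\qquad\frac{2-y/2}{\sqrt{4+(2-y)^2}}.$$
Both limits are strictly decreasing on $[0,1]$. For the second, note that it is proportional to the cosine between $(1,1)$ and $(2,2-y)$.

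Hence there is a constant $c_0>0$ with the following property. If $n$ is large, $p_1\le c_0$ and $|b-\frac12|\le c_0$, both criteria are strictly larger at $y=\frac12$ than at any $y\ge\frac23$. The uniform policy has $y=\frac12$ and $R=0$. So every maximizer has $y<\frac23$, for every $\tau'\ge0$.

For uniform $p$, we have $\Pr[p_1>c_0]=(1-c_0)^{m-1}$. Chernoff bounds for sums of exponential variables give $\Pr[|b-\frac12|>c_0]\le e^{-\Omega(m)}$. ∎
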